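# Holding the Levitated Ball with Signal Injection Alone: Ohmic versus Non-Ohmic Resistors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a probing voltage can hold the 1-DOF levitated ball when nothing is measured, not even the current. The coil of the classical unsaturated model is placed in series with a known resistor, whose characteristic is smooth, nondecreasing and of bounded slope. Our main result is that the answer is positive if and only if this resistor is nonlinear. In the linear case, every voltage levitates only a null set of initial states. In the nonlinear case, one periodic voltage steers the ball exponentially into any prescribed neighborhood of the set point. It does so for all coil resistances and initial positions in prescribed compact intervals, provided the initial flux and velocity are small. For a rectifier, with known resistance and zero initial flux, an open-loop voltage captures any compact set of positions and velocities from which contact with the magnet is avoidable. The remaining parameters are assumed known, and no voltage bound is imposed.

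## I. Introduction

The levitated ball is the simplest magnetic levitation (MagLev) system and a standard test case in nonlinear control. It is unstable, and its position is costly to measure. This has motivated sensorless control, where the position is inferred from the current and the voltage.

Yi, Ortega, Siguerdidjane and Zhang [1], see also [2], add a high-frequency signal to the voltage and extract from the current the virtual output of [3]. Assuming bounded trajectories, they estimate the state and the unknown resistance up to a small error. Injection is avoided in [4], [5], but the closed-loop result [5, Proposition 9] is local and needs a known resistance and excitation conditions. Poor excitation remains a difficulty for recent algebraic observers of magnetic bearings [6]. Periodic excitation is also known to improve the robustness attainable by current feedback [7].

All these schemes measure the current. Oscillating inputs can, however, stabilize on their own, as in vibrational control [8] and in parametric traps for permanent magnets [9]. For an iron body, the closest precedent is the tuned-circuit levitator [10], where a capacitor makes the coil resonant. That device is statically stable, but usually needs further electronic or mechanical modifications to be dynamically stable. We know of no answer for a circuit that contains only the coil and resistors.

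In this paper we show that, for the resistors described in the abstract, Ohm's law is the only obstruction. If it holds, no voltage gives stable levitation (Proposition 1). If it fails, however slightly, a periodic voltage catches a ball released nearly at rest, with small flux, anywhere in a prescribed interval. The same voltage works for all resistances in a prescribed range (Proposition 2). With a rectifier and a known resistance, the restriction on the velocity reduces to the one imposed by gravity (Proposition 3).

The proofs use several classical ideas. These are Chetaev functions in incremental form [11], chattering controls [12], a duality argument from approximation theory [13], Lie bracket motions [14] and higher-order averaging [15].

Section II states the problem, and Section III settles the ohmic case. Section IV develops the tools for the designs of Section V. An explicit local design appears in Section VI, and Section VII discusses limitations.

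**Notation.** $\langle\cdot\rangle$ is the mean over one period in time, and $L^p$ norms are taken over one period. A periodic solution *attracts* a state if the solution from that state exists for all $t\ge0$, never touches the magnet, and converges to the periodic one.

## II. Model and Problem Formulation

We use the model of [1] with a series resistor of voltage drop $\varphi(i)$:

$$
\dot\lambda=u-Ri-\varphi(i),\quad \dot q=\frac pm,\quad \dot p=\frac{\lambda^2}{2k}-mg,\quad \lambda=\frac{k\,i}{c-q}.
\tag{1}
$$

Here $\lambda$, $i$ and $u$ are the flux, current and voltage, while $q<c$ and $p$ are the position and momentum.

**Assumption 1.** The function $\varphi$ is $C^\infty$, $\varphi(0)=0$, and $\varphi'$ is nonnegative and bounded.

The circuit is called *ohmic* if $\varphi$ is linear. The case $\varphi=0$ is the model of [1].

Let $q_\star$ be the set point. We measure the gap $z=c-q$ in units of $c-q_\star$, the flux in units of $\sqrt{2kmg}$ and time in units of $\sqrt{(c-q_\star)/g}$. Scaling $i,u,R,\varphi$ accordingly gives

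$$
\dot\lambda=u-r(\lambda z),\qquad \ddot z=1-\lambda^2,\qquad r(i):=Ri+\varphi(i).
\tag{2}
$$

The state is $x=(\lambda,z,v)$, with $v=\dot z$ and $z>0$. The set point is $z=1$.

**Open-Loop Levitation Problem.** Given $\varepsilon>0$ and compact intervals $J,\mathcal R\subset(0,\infty)$, find a smooth periodic signal $u(t)$ and a number $\kappa>0$ with the following property. For every $R\in\mathcal R$, system (2) has an exponentially stable periodic solution with $|z-1|\le\varepsilon$, which attracts all states with

$$
z(0)\in J,\qquad |\lambda(0)|\le\kappa,\qquad |v(0)|\le\kappa .
$$

**Remark 1.** The term $-\varphi(i)$ can also be read as a feedback applied to the model of [1]. A solution of the problem is then a memoryless sensorless controller for that model, with no observer and no resistance estimator.

## III. Signal Injection in an Ohmic Circuit

Given $u$, we call an initial state *levitated* if its solution exists for all $t\ge0$, with $z$ positive and bounded.

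**Proposition 1.** Consider (2) with $r(i)=Ri$, $R>0$, and any locally integrable $u$. Two distinct levitated states with the same flux differ both in position and in velocity. The levitated states form a set of Lebesgue measure zero. In particular, the Open-Loop Levitation Problem has no solution.

*Proof.* For two distinct levitated solutions, denote their difference by a tilde and their mean by a bar. Since the system is quadratic,

$$
\dot{\tilde\lambda}=-R(\bar\lambda\tilde z+\bar z\tilde\lambda),\qquad \dot{\tilde v}=-2\bar\lambda\tilde\lambda .
\tag{3}
$$

Hence

$$
Q:=\tilde z\tilde v-\frac{\tilde\lambda^2}{R}\quad\text{satisfies}\quad \dot Q=\tilde v^2+2\bar z\tilde\lambda^2\ge0 .
\tag{4}
$$

If $Q(t_1)>0$ for some $t_1$, then $\frac{d}{dt}\tilde z^2\ge2Q(t_1)$ from then on, which contradicts boundedness.

Thus $Q(0)\ge0$ would force $Q\equiv0$. In that case $\tilde\lambda=\tilde v=0$, and $\tilde z$ is a nonzero constant. By (3) both fluxes vanish, so both balls fall freely, again a contradiction.

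We conclude that $Q(0)<0$. For equal initial fluxes this means $\tilde z(0)\tilde v(0)<0$, which is the first claim.

The initial states for which $0<z<N$ on $[0,n]$ form an open set, so the levitated set is Borel. It meets each line parallel to the $v$-axis at most once, and Fubini's theorem gives the second claim. ∎

**Remark 2.** Magnetic saturation of the form $i=\lambda z+\phi(\lambda)$, with $\phi$ smooth and nondecreasing, does not help. It adds the nonnegative term $2\tilde\lambda\tilde\phi$ to $\dot Q$, and the proof is unchanged.

## IV. Signal Injection in a Non-Ohmic Circuit

This section has three parts: an averaged model, a description of the position information produced by the resistor, and a stability criterion.

### A. Averaged model

A *relaxed input* on $[0,T]$ consists of a voltage $w(t)$, a lift $\nu(t)\ge0$, and finitely many flux levels $\sigma_j(t)$ with weights $\mu_j(t)\ge0$, $\sum_j\mu_j=1$. All these functions are piecewise smooth. The associated averaged system is

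$$
\dot\ell=w-\sum_j\mu_j\,r\big((\ell+\sigma_j)z\big),\qquad
\ddot z=1-\nu-\sum_j\mu_j(\ell+\sigma_j)^2,
\tag{5}
$$

whose state $(\ell,z,v)$ is also denoted by $x$.

**Lemma 1.** Consider (5) under Assumption 1.

(i) Take a compact set of pairs $(x(0),R)$ whose solutions exist on $[0,T]$ with $z>0$. There are smooth inputs $u_n$, compactly supported in $(0,T)$, such that the gap of (2) converges to that of (5) on $[0,T]$. The time-$T$ maps and their Jacobians in $x(0)$ converge as well. All convergences are uniform on the compact set.

(ii) Let the relaxed input be $T$-periodic. Suppose that, for each $R$ in a compact interval $\mathcal R$, (5) has an exponentially stable $T$-periodic solution attracting a nonempty compact set $\mathcal K$. Then the same holds for (2) with one smooth $T$-periodic input that vanishes near $t=0$. The periodic gaps of (2) and (5) can be made arbitrarily close, uniformly in $R$.

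*Proof.* (i) We first remove $\nu$. Replace it by a level $M$ of weight $\nu/M^2$, and multiply the other weights by $1-\nu/M^2$. Since $r'$ is bounded, the vector field and its Jacobian change by $\mathcal O(1/M)$ on compact sets. It therefore suffices to treat $\nu=0$.

Split $[0,T]$ into $n$ equal cells, and each cell $C$ into subintervals of lengths $\int_C\mu_j$. Let $S_n=\sigma_j$ on the $j$-th subintervals. Multiply $S_n$ and $w$ by a smooth cutoff with values in $[0,1]$, which vanishes near $0$, $T$ and all break points, and equals one outside a set of measure $1/n$. Call the results $S_n$ and $w_n$, and put

$$
u_n=w_n+\dot S_n .
$$

Then $\ell=\lambda-S_n$ obeys (5) with voltage $w_n$ and the single level $S_n$, and $\ell=\lambda$ at $t=0,T$.

Let $F_n$ be this vector field and $F$ that of (5). On compact sets, the $F_n$ and their first two $x$-derivatives are uniformly bounded. Moreover,

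$$
\int_0^t(F_n-F)(s,x)\,ds=\mathcal O(1/n),
$$

and likewise for the Jacobians. Approximating an averaged trajectory $x(s)$ by step functions gives $\int_0^t(F_n-F)(s,x(s))\,ds\to0$ uniformly. Gronwall's inequality, applied to the system together with its variational equation, proves (i).

(ii) Fix $R_0\in\mathcal R$. In a suitable norm, the averaged period map contracts a small closed ball around its fixed point into the interior of that ball. By compactness, some iterate sends $\mathcal K$ into this interior.

Both properties persist under small changes of $R$ and $C^1$-small changes of the map on a compact set, and the fixed point varies continuously. Cover $\mathcal R$ by finitely many such parameter neighborhoods, apply (i), and extend $u_n$ periodically. ∎

### B. Demodulation by the resistor

A *burst* is a nonnegative measure $\pi$ on $\mathbb R$, with finite support and $\int s\,d\pi=0$. It describes a flux ripple of zero mean. Its voltage drop,

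$$
\psi(z):=\int r(sz)\,d\pi(s)=\int\varphi(sz)\,d\pi(s),
$$

does not depend on $R$, and vanishes in an ohmic circuit. In every other circuit, two bursts can approximate any dependence on the position.

**Lemma 2.** Let $\varphi$ be nonlinear and satisfy Assumption 1, and let $I\subset(0,\infty)$ be a compact interval. The functions $\psi_+'-\psi_-'$ obtained from pairs of bursts $\pi_\pm$ are dense in $C(I)$.

*Proof.* The function $h:=\varphi'-\varphi'(0)$ is bounded, is $\mathcal O(|s|)$ at zero, and is not identically zero. We claim that the functions $z\mapsto s\,h(sz)$, $s\in\mathbb R$, span a dense subspace of $C(I)$.

Replacing $h(s)$ by $h(-s)$ does not change this span, so suppose that $h\not\equiv0$ on $(0,\infty)$. The function

$$
\mathcal M(\alpha):=\int_0^\infty h(s)s^{-1-\alpha}ds
$$

is holomorphic for $0<\operatorname{Re}\alpha<1$. It is not identically zero, because on $\operatorname{Re}\alpha=\frac12$ it is the Fourier transform of the nonzero integrable function $h(e^y)e^{-y/2}$.

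Let a signed measure $\omega$ on $I$ annihilate the span. Fubini's theorem gives

$$
\mathcal M(\alpha)\int_I z^\alpha\,d\omega(z)=0 .
$$

The second factor is entire, so it vanishes identically. Thus $\omega$ annihilates all polynomials and $\omega=0$. The Hahn–Banach theorem proves the claim.

Now approximate a given function by $\sum_jc_js_jh(s_jz)$, and place the mass $|c_j|$ at $s_j$ in $\pi_+$ or $\pi_-$, according to the sign of $c_j$. If either measure has first moment $m_1\ne0$, add to it the mass $|m_1|/\theta$ at $-\theta\operatorname{sign}m_1$, with $\theta>0$ small. This makes it a burst and changes $\int s\,h(sz)\,d\pi$ by $\mathcal O(\theta)$. For a burst, this integral equals $\psi'(z)$. ∎

### C. Stability under weak forces

The designs of Section V lead to systems of the form

$$
\dot\eta=A(t,\eta,z;\delta),\qquad \ddot z=\delta^2B(t,\eta,z;\delta).
\tag{6}
$$

Here $A$ and $B$ are 1-periodic in $t$, and smooth for $\eta\in\mathbb R$, $z>0$ and small $\delta\ge0$. In addition, $\partial_\eta A\le-az$ for some $a>0$.

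Set $\delta=0$ and freeze $z$. By contraction, the equations

$$
\partial_t\eta_0=A(t,\eta_0,z),\qquad
\partial_t\eta_1=\partial_\eta A(t,\eta_0,z)\,\eta_1-\partial_z\eta_0
\tag{7}
$$

have unique periodic solutions, which are smooth in $z$. Define the mean force and the mean damping by

$$
f(z):=\langle B(t,\eta_0,z)\rangle,\qquad d(z):=-\langle\partial_\eta B(t,\eta_0,z)\,\eta_1\rangle .
\tag{8}
$$

The next lemma is proved in the Appendix.

**Lemma 3.** Consider (6) and compact intervals $J\subset I\subset(0,\infty)$. Suppose that $f'<0$ and $d>0$ on $I$, that $f(z_e)=0$ for some $z_e\in I$, and that

$$
\max_JU<\min_{\partial I}U,\qquad U(z):=-\int_{z_e}^zf .
\tag{9}
$$

Then there is $\kappa_0>0$ such that, for all small $\delta>0$, (6) has an exponentially stable 1-periodic solution with $z=z_e+\mathcal O(\delta)$. It attracts all states with

$$
|\eta(0)|\le1,\qquad z(0)\in J,\qquad|\dot z(0)|\le\kappa_0\delta,
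$$

and their gaps stay in $I$. The conclusion is uniform in a parameter that enters smoothly and ranges over a compact set on which the hypotheses hold.

## V. Design of the Open-Loop Controller

### A. Release from rest with unknown resistance

We can now state the main result. In its proof, a burst leaves a small position-dependent trace in the flux, and a simultaneous flux pulse converts this trace into a force. A small constant voltage supplies the damping.

**Proposition 2.** Consider (2) under Assumption 1. For any $\varepsilon$, $J$ and $\mathcal R$, the Open-Loop Levitation Problem is solvable if and only if $\varphi$ is nonlinear.

*Proof.* Necessity is Proposition 1, with the slope of $\varphi$ absorbed in $R$. Assume that $\varphi$ is nonlinear.

*Step 1: the force profile.* The force $z^{-1}-1$ has potential $z-1-\ln z$, which diverges at $0$ and at $\infty$. Choose $I$, containing $J$ and $1$ in its interior, so that this force satisfies (9).

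Let $\mathcal N\subset C^1(I)$ be the set of forces with $f'<0$, with a zero satisfying $|z_e-1|<\varepsilon/2$, and satisfying (9). This set is open and contains $z^{-1}-1$. By Lemma 2, there are bursts $\pi_\pm$ and a constant $\nu_0$ such that

$$
f_\star:=\nu_0-2(\psi_+-\psi_-)\in\mathcal N .
$$

Put $\rho:=R+\varphi'(0)$. Fix $w_0>0$ so small that $f_\star-w_0^2/(\rho z)^2\in\mathcal N$ for all $R\in\mathcal R$.

*Step 2: the relaxed input.* Take a smooth $\beta\ge0$, supported in $(0,1)$, with $\int\beta^2=1$. For $0<\tau<\frac12$, define 1-periodic functions by

$$
b_+(t)=\tau^{-3/4}\beta(t/\tau)\ \text{ on }[0,1],\qquad b_-(t)=b_+(t-\tfrac12),\qquad \chi=\tau^{1/2}(b_+-b_-).
$$

They satisfy

$$
\langle\chi b_\pm\rangle=\pm1,\qquad \|b_\pm\|_{L^1}+\|\chi\|_{L^2}=\mathcal O(\tau^{1/4}).
\tag{10}
$$

Let $s_1,\dots,s_N$ be the atoms of the two bursts, and let $\pi_j(t)$ be the mass of $b_+(t)\pi_++b_-(t)\pi_-$ at $s_j$. Choose

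$$
\begin{aligned}
&\sigma_0=\delta\dot\chi, &&\mu_0=1-\delta\textstyle\sum_{j\ge1}\pi_j,\\
&\sigma_j=\delta\dot\chi+s_j, &&\mu_j=\delta\pi_j\quad(j\ge1),\\
&w=\delta w_0, &&\nu=1-\delta\textstyle\sum_{j\ge1}\pi_js_j^2-\delta^2(\dot\chi^2+\nu_0).
\end{aligned}
$$

For fixed $\tau$ and small $\delta$, this is a relaxed input, and it does not depend on $R$.

Set $\ell=\delta\eta$. Since $\sum_j\pi_js_j=0$, system (5) takes the form (6) with

$$
B=\nu_0-\eta^2-2\dot\chi\eta .
$$

The function $A$ is smooth up to $\delta=0$, because $r(0)=0$, and $\partial_\eta A\le-Rz$. At $\delta=0$,

$$
A=w_0-\rho z(\eta+\dot\chi)-b_+\psi_+(z)-b_-\psi_-(z).
\tag{11}
$$

*Step 3: force and damping.* Let $G[h]$ be the periodic solution of $\dot y=-\rho zy+h$. The operators $G$ and $\partial_zG=-\rho G^2$ are bounded from $L^1$ to $L^\infty$, uniformly on $I\times\mathcal R$. From (11),

$$
\eta_0=\frac{w_0}{\rho z}-\rho z\chi+G\big[\rho^2z^2\chi-b_+\psi_+-b_-\psi_-\big].
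$$

By (10), both $\eta_0-w_0/(\rho z)$ and its $z$-derivative are $\mathcal O(\tau^{1/4})$ in $L^2$. Equation (7) then gives, also in $L^2$,

$$
\eta_1=-G[\partial_z\eta_0]=\frac{w_0}{\rho^2z^3}+\mathcal O(\tau^{1/4}),\qquad \partial_t\eta_1=\mathcal O(\tau^{1/4}).
$$

Integrate by parts in (8), and use (10), (11) and $\langle\chi\dot\chi\rangle=0$. This yields

$$
\begin{aligned}
f&=f_\star-\langle\eta_0^2\rangle+2\langle\chi(w_0-\rho z\eta_0)\rangle
=f_\star-\frac{w_0^2}{\rho^2z^2}+\mathcal O(\tau^{1/4}),\\
d&=2\langle\eta_0\eta_1\rangle-2\langle\chi\,\partial_t\eta_1\rangle
=\frac{2w_0^2}{\rho^3z^4}+\mathcal O(\tau^{1/4}).
\end{aligned}
$$

The first estimate holds in $C^1(I)$ and the second in $C(I)$, uniformly in $R$.

Fix $\tau$ so small that $f\in\mathcal N$ and $d>0$ on $I$ for all $R\in\mathcal R$. Then fix $\delta$ so that Lemma 3 applies and the periodic gap is within $3\varepsilon/4$ of one. Lemma 1(ii) provides the required voltage, with $\kappa=\delta\min\{1,\kappa_0\}$. ∎

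### B. Capture of a moving ball

Since $\ddot z\le1$, every solution satisfies $z(t)\le z(0)+v(0)t+t^2/2$. Hence no controller, even with full state feedback, can avoid contact with the magnet unless $(z(0),v(0))$ lies in

$$
\mathcal V:=\{(z,v):z>0,\ v>-\sqrt{2z}\}.
$$

We call the circuit a *rectifier* if $r'=R_+$ on $[i_0,\infty)$ and $r'=R_-$ on $(-\infty,-i_0]$, for some $i_0>0$ and constants $R_+\ne R_-$. This models a diode shunted by a resistor.

**Proposition 3.** Consider (2) with a rectifier satisfying Assumption 1 and with known $R$. For every compact $\mathcal K\subset\mathcal V$ and $\varepsilon>0$, there is a smooth, eventually periodic $u(t)$ with the following property. All solutions with $\lambda(0)=0$ and $(z(0),v(0))\in\mathcal K$ avoid the magnet, and converge exponentially to one periodic motion with $|z-1|\le\varepsilon$.

*Proof.* Take the periodic input of Proposition 2, with $1\in J$. Its domain of attraction $\mathcal U$ is open and contains $(0,1,0)$. By Lemma 1(i), it suffices to steer $\{0\}\times\mathcal K$ into $\mathcal U$ in finite time with a relaxed input. We use three phases.

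*Drop.* With $w=0$ and the single level $0$, we have $\ell=0$ and $\ddot z=1-\nu$. Take $\nu=0$ on $[0,H]$ and $\nu=2$ on $(H,2H]$, with $H$ large. Then

$$
z(2H)=H^2+2Hv(0)+z(0),\qquad v(2H)=v(0).
\tag{12}
$$

The gap is positive on $[0,H]$ by the definition of $\mathcal V$, and on $[H,2H]$ by concavity.

*Catch.* Let $\zeta=z/H^2$, and let a prime on a signal denote its derivative in $\theta=H^2(t-2H)$. Use two levels $1\ge\sigma_+(\theta)>0>\sigma_-(\theta)\ge-1$, of period one and weights $\frac12$, together with

$$
w=\tfrac12\big[r(H^2\sigma_+)+r(H^2\sigma_-)\big],\qquad \nu=1-\tfrac12(\sigma_+^2+\sigma_-^2).
$$

Write $\bar R=\frac12(R_++R_-)$, $\bar\sigma=\frac12(\sigma_++\sigma_-)$ and $b=\frac12(R_+\sigma_++R_-\sigma_-)$. While the arguments of $r$ stay in their respective affine ranges, (5) reads

$$
\ell'=-\bar R\zeta\ell-b(\zeta-1),\qquad \zeta''=-H^{-6}(\ell^2+2\bar\sigma\ell).
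\tag{13}
$$

This is (6) with $\delta=H^{-3}$. Let $G$ be the inverse of $\partial_\theta+\bar R$ on periodic functions. Equations (7) and (8) give

$$
f(1)=0,\qquad f'(1)=2\langle\bar\sigma\,G[b]\rangle,\qquad d(1)=2\langle\bar\sigma\,G^2[b]\rangle .
$$

Since $R_+\ne R_-$, the pair $(\bar\sigma,b)$ determines the levels. Choose

$$
\bar\sigma=\gamma(R_--R_+)(2+\cos2\pi\theta),\qquad b=\gamma(\partial_\theta+\bar R)^2(\bar\sigma+K\bar\sigma').
$$

Then

$$
d(1)=2\gamma\langle\bar\sigma^2\rangle,\qquad f'(1)=2\gamma\big(\bar R\langle\bar\sigma^2\rangle-K\langle\bar\sigma'^2\rangle\big).
$$

Fix $K$ so large that $f'(1)<0$ for all $\gamma>0$. The levels are

$$
\sigma_\pm=\pm2\gamma R_\mp(2+\cos2\pi\theta)+\mathcal O(\gamma^2),
$$

so they have the required signs and size for some small $\gamma>0$, which we also fix.

Take a short interval $I$ around $1$ on which $f'<0$ and $d>0$. Starting from $\ell=0$, and while $\zeta\in I$, equation (13) gives $|\ell|\le|I|\max|b|/(\bar R\min I)$. Shorten $I$ until this bound is below $\frac12\min|\sigma_\pm|$. For large $H$, (13) is then valid as long as $\zeta\in I$.

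By (12), this phase starts from $\zeta=1+\mathcal O(1/H)$ and $\zeta'=\mathcal O(\delta/H)$. Thus, for large $H$, Lemma 3 applies with a smaller interval around $1$ in the role of $J$. Its periodic solution must be the equilibrium $\ell=0$, $\zeta=1$, which is among the attracted states. All our solutions therefore converge to $x=(0,H^2,0)$, uniformly by compactness.

*Lift.* Choose a smooth path $Z\ge1$ from $H^2$ to $1$, with zero end velocities and $\ddot Z\le1$. The single level $0$, with $w=0$ and $\nu=1-\ddot Z$, takes $(0,H^2,0)$ to $(0,1,0)$. By continuity it takes all our solutions into $\mathcal U$, if the catch phase is long enough. ∎

**Remark 3.** Proposition 3 fails for every bounded characteristic, so the velocity restriction in Proposition 2 cannot be removed in general. Indeed, let $|\varphi|\le N$, and consider two solutions with $\tilde z>0$ and $Q>0$, where $Q$ is defined in (4). Since $2\bar z\ge\tilde z$,

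$$
\dot Q\ge\tilde v^2+\tilde z\tilde\lambda^2-\frac{4N|\tilde\lambda|}{R}\ge\tilde v^2-\frac{4N^2}{R^2\tilde z}.
$$

Using $\tilde v\ge Q/\tilde z$, we find that $P:=Q^2/\tilde z$ satisfies

$$
\dot P\ge\frac{Q}{\tilde z^2}\Big(P-\frac{8N^2}{R^2}\Big).
$$

If $P(0)>8N^2/R^2$, then $P$, $\tilde z$ and $Q$ increase, and $\frac d{dt}\tilde z^2\ge2Q(0)$. Hence no input levitates two states of equal flux with $\tilde z,\tilde v>0$ and $\tilde z\tilde v^2>8N^2/R^2$.

## VI. An Explicit Probing Signal

The voltages above are obtained through several limits. For local stability with known $R$, a fixed waveform and a bias can be enough.

Let $S$ be smooth and $2\pi$-periodic, with $\langle S\rangle=0$ and $\langle S^2\rangle=1$, and let $\mathbb S$ be its zero-mean primitive. Put

$$
a=\langle r'(S)\rangle,\quad b=\langle Sr'(S)\rangle,\quad D=2\langle\mathbb SSr'(S)\rangle,\quad E=\langle\mathbb Sr'(S)\rangle .
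$$

**Proposition 4.** Consider (2) under Assumption 1, and suppose that $b\ne0$ and $D>0$. Define

$$
\lambda_\varepsilon(t)=\sqrt{1-\varepsilon^2\gamma^2}\,S(t/\varepsilon)+\varepsilon\gamma,\qquad \gamma=\frac{aD}{4b}-E .
$$

Let $z_\varepsilon=1+\mathcal O(\varepsilon^2)$ be the periodic solution of $\ddot z=1-\lambda_\varepsilon^2$ with mean one. Then, for small $\varepsilon>0$, the input $u=\dot\lambda_\varepsilon+r(\lambda_\varepsilon z_\varepsilon)$ makes this motion locally exponentially stable.

*Proof.* The solution $z_\varepsilon$ exists because $\langle\lambda_\varepsilon^2\rangle=1$. In the order $(z,v,\lambda)$, the linearization has matrix $A_0+\varepsilon A_1+\mathcal O(\varepsilon^2)$, evaluated at $t/\varepsilon$, where

$$
A_0=\begin{bmatrix}0&1&0\\0&0&-2S\\-Sr'(S)&0&-r'(S)\end{bmatrix}.
$$

The first two rows of $A_1$ are $0$ and $(0,0,-2\gamma)$.

Let $\mathbb A$ be the zero-mean primitive of $A_0-\langle A_0\rangle$. By second-order averaging [15], the Floquet exponents are the eigenvalues of a matrix

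$$
\langle A_0\rangle+\varepsilon\langle A_1+A_0\mathbb A\rangle+\mathcal O(\varepsilon^2).
$$

Integration by parts shows that its first two rows are $(0,1,0)$ and $-\varepsilon(D,0,2E+2\gamma)$, up to $\mathcal O(\varepsilon^2)$. Its third row is $(-b,0,-a)+\mathcal O(\varepsilon)$. The characteristic polynomial is therefore

$$
s^3+\big(a+\mathcal O(\varepsilon)\big)s^2+\varepsilon\big(D+\mathcal O(\varepsilon)\big)s+\varepsilon\big(\tfrac12aD+\mathcal O(\varepsilon)\big),
$$

which satisfies the Routh–Hurwitz conditions for small $\varepsilon$. ∎

As an example, take a rectifier with $R_-\le r'\le R_+$, and

$$
S(\theta)=-\sqrt{8/5}\,\big(\sin\theta+\tfrac12\sin2\theta\big).
$$

This signal is positive on $(\pi,2\pi)$ and negative on $(0,\pi)$. As $i_0\to0$, dominated convergence gives

$$
b\to\frac{\sqrt{8/5}}{\pi}(R_+-R_-),\qquad D\to\frac{4}{5\pi}(R_+-R_-).
$$

With a sufficiently sharp diode, a flux made of two harmonics and a bias thus levitates the ball stably in open loop.

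## VII. Concluding Remarks

Under Assumption 1, a probing voltage can hold the levitated ball without any measurement exactly when the circuit violates Ohm's law. The resistor then performs the demodulation that [1] assigns to a filter and an observer. The results have the following limits.

- Propositions 2 and 3 give no quantitative bound on the voltage, the peak flux or the convergence time. Proposition 3 also uses the model at large gaps.
- The parameters $m,k,c$ and the function $\varphi$ enter the design. Since the restoring force is weak, only small errors in the weight can be expected to be tolerated.
- We report no simulations or experiments. The signal of Section VI is the natural candidate for a first test.

## Appendix: Proof of Lemma 3

*The periodic solution.* Write $\dot z=\delta^2\omega$ and $\dot\omega=B$. For $\delta>0$, periodicity is equivalent to

$$
\eta(1)=\eta(0),\qquad\int_0^1B\,dt=0,\qquad\int_0^1\omega\,dt=0 .
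$$

These equations are smooth up to $\delta=0$. There, the first one determines $\eta(0)=\eta_0(0,z(0))$, and is regular in $\eta(0)$ because $\partial_\eta A<0$. The second then becomes $f(z(0))=0$, with $f'(z_e)\ne0$. Only the third involves $\omega(0)$, with derivative one.

The implicit function theorem gives a periodic solution $(\eta_p,z_p)$, smooth in $\delta$, with $z_p=z_e+\mathcal O(\delta)$ and $\dot z_p=\mathcal O(\delta^2)$.

*Normal form.* The deviations $\hat\eta=\eta-\eta_p$ and $\xi=z-z_p$ satisfy a system of the form (6), whose right-hand sides $\hat A,\hat B$ vanish at $(\hat\eta,\xi)=0$. Define $\hat\eta_0,\hat\eta_1,f_\delta,d_\delta$ by (7) and (8) for this system, now keeping the actual value of $\delta$ in $\hat A,\hat B$. Then

$$
\hat\eta_0(t,0)=0,\qquad f_\delta(0)=0 .
$$

Moreover, $f_\delta(\xi)$ and $d_\delta(\xi)$ differ from $f(z_e+\xi)$ and $d(z_e+\xi)$ by $\mathcal O(\delta)$ in $C^1$ on compact sets.

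Choose a level $L$ and $\kappa_0>0$ with

$$
\max_JU+\tfrac12\kappa_0^2<L<\min_{\partial I}U .
$$

Put $y=\dot\xi/\delta$, $e=\hat\eta-\hat\eta_0-\delta y\hat\eta_1$ and $n=|(\xi,y)|$. We work in the region

$$
\Omega=\{z_e+\xi\in I,\ \ \tfrac12y^2\le L+1,\ \ |e|\le1\},
$$

where all constants below are independent of $\delta$. Since $\hat B=\mathcal O(|e|+n)$, Taylor's formula and (7) give

$$
\begin{aligned}
\dot e&=-\alpha e+\mathcal O\big(\delta^2(|e|+n)\big),\\
\dot y&=\delta B_0(t,\xi)+\delta^2B_1(t,\xi)y+\mathcal O(\delta|e|+\delta^3n).
\end{aligned}
$$

Here $\alpha$ is a mean value of $-\partial_{\hat\eta}\hat A$, so $\alpha\ge\alpha_0$ for a constant $\alpha_0>0$. The functions $B_0=\hat B$ and $B_1=\hat\eta_1\partial_{\hat\eta}\hat B$ are evaluated at $\hat\eta_0$. They satisfy $\langle B_0\rangle=f_\delta$, $\langle B_1\rangle=-d_\delta$ and $B_0(t,0)=0$.

Let $g_0$, $g_1$ and $g_2$ be the zero-mean primitives in $t$ of $B_0-f_\delta$, of $g_0$, and of $B_1+d_\delta-\partial_\xi g_0$, respectively. The first two vanish at $\xi=0$. Define

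$$
X=\xi-\delta^2g_1,\qquad Y=y-\delta g_0-\delta^2g_2y,
$$

so that $X-\xi=\mathcal O(\delta^2n)$ and $Y-y=\mathcal O(\delta n)$. Differentiation gives

$$
\begin{aligned}
\dot X&=\delta Y+\mathcal O(\delta^3n),\\
\dot Y&=\delta f_\delta(X)-\delta^2d_\delta(X)Y+\mathcal O(\delta|e|+\delta^3n).
\end{aligned}
$$

*Lyapunov function.* With $\gamma=\frac12\min_Id$, let

$$
V=\tfrac12Y^2-\int_0^Xf_\delta+\gamma\delta XY .
$$

For small $\delta$, $-Xf_\delta(X)$ is bounded below by a positive multiple of $X^2$. Hence $V$ is comparable to $n^2$, and

$$
\begin{aligned}
\dot V&=-\delta^2(d_\delta-\gamma)Y^2+\gamma\delta^2Xf_\delta(X)+\mathcal O(\delta n|e|+\delta^3n^2)\\
&\le-c_1\delta^2n^2+c_2e^2,
\end{aligned}
$$

with $c_1,c_2>0$. Also, $\frac d{dt}e^2\le-\alpha_0e^2+c_3\delta^4n^2$ for some $c_3>0$.

Fix $K>\max\{2c_2/\alpha_0,\,L+1\}$ and put $W=V+Ke^2$. For small $\delta$ there is $c_4>0$ such that

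$$
\dot W\le-c_4\delta^2W\quad\text{in }\Omega .
$$

This proves exponential stability. Furthermore,

$$
W=\tfrac12y^2+U(z_e+\xi)+Ke^2+\mathcal O(\delta),
$$

so $W>L$ on $\partial\Omega$. A solution that reaches $\{W<L\}\cap\Omega$ therefore stays there and converges. In that set $z_e+\xi$ keeps a fixed distance from $\partial I$, and so $z\in I$.

*The initial transient.* For the initial states of the lemma, $e(0)$ is bounded, $|y(0)|\le\kappa_0+\mathcal O(\delta)$, and $z_e+\xi(0)$ is within $\mathcal O(\delta)$ of $J$.

On a fixed interval $[0,t_1]$, the solutions converge uniformly, as $\delta\to0$, to those of the frozen system. In that system $\xi$ and $y$ are constant and $e$ decays exponentially. Choose first $t_1$ large and then $\delta$ small. Then $z\in I$ on $[0,t_1]$, and every solution lies in $\{W<L\}\cap\Omega$ at time $t_1$.

Finally, all these choices are locally uniform in a smooth parameter, and hence uniform on compact parameter sets. ∎
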